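# Locality as Heat Flow: Sharp Sample Exponents for Local Mixup in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

*Local Mixup* weights each interpolated pair according to the distance between its endpoints. It was reported to beat both Vanilla training and *Mixup* on images, where Euclidean distances say little about labels, but only with exponential weights. We prove that a gain over both baselines, and a sharp dependence on the graph, occur in a standard model of feature learning. Inputs are Gaussian in dimension $d$, and labels depend on a fixed number of hidden directions. A sinusoidal neuron is trained by one-pass spherical SGD, on batches of fixed size and without self-pairs.

If the task has information exponent $k\ge3$, Vanilla and *Mixup* need $d^{k-1+o(1)}$ samples to correlate with the hidden subspace. We define a second exponent $\kappa\le k$ and show that no label-blind, rotation-invariant graph with bounded normalized moments improves on the exponent $\max\{\kappa-1,k/2\}$. Exponential weights with midpoint mixing attain it for every task whose leading Hermite component determines $\kappa$. This includes generic tasks of exponent $k$, for which the rate is $d^{k/2}$ up to logarithms. In contrast, every fixed-quantile thresholded graph and every nontrivial nearest-neighbor graph needs superpolynomially many samples on some binary task that Vanilla learns in polynomial time.

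## 1 Introduction

*Mixup* (Zhang et al., 2018) trains a model on convex combinations of pairs of examples. A virtual sample may land where its label is wrong, a defect called *manifold intrusion* (Guo et al., 2019). To limit it, Baena, Drumetz and Gripon (2022) proposed *Local Mixup*, which builds a graph on each batch and gives less weight to distant pairs.

Their bias/variance analysis is one-dimensional, and their experiments raise two questions in high dimension. Why should locality help when the Euclidean metric is a poor guide to the labels? And why did exponential weights improve on both baselines, while thresholded and $K$-nearest-neighbor graphs did not?

We answer both questions for Gaussian multi-index tasks. Here the graph removes essentially no intrusion, since it changes the joint law of the label-relevant coordinates by only $O(d^{-1/2})$. However, SGD starts where the loss is extremely flat, and a perturbation of this size decides how long it stays there. Exponential weights smooth the landscape by a heat flow, which can speed up the escape by a power of $d$. The two hard graphs apply operators with some negative coefficients, and these create traps.

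Our contributions all concern the training scheme of Section 3.1: one sinusoidal neuron, one pass, a fixed batch size and no self-pairs.

- Vanilla and *Mixup*, with any symmetric mixing law, have sample exponent exactly $k-1$ (Theorem 3.6).
- No admissible graph has an exponent below $e_*=\max\{\kappa-1,k/2\}$, whatever the step sizes (Theorem 4.3).
- The exponential graph attains $e_*$ on every *regular* task, with midpoint mixing. For one hidden direction, any symmetric mixing law works (Theorem 4.4). This is the main result. The smoothed landscape can have degenerate saddles, and we get past them by a volume-expansion argument.
- Each fixed-quantile thresholded graph and each nontrivial $K$-nearest-neighbor graph fails at every polynomial sample size on some binary task (Theorem 4.5).

## 2 Related Work

**Notation.** We put $\tau=d^{-1/2}$ and let $d\to\infty$. Constants $c,C>0$ do not depend on $d$. A variable has *bounded moments* if each of its moments is bounded uniformly in $d$. The $n$-th *chaos* is the span of the Hermite polynomials of total degree $n$.

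We use one standard fact repeatedly. Let $\xi,\xi'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho$. If $\phi$ has no chaos component below $n$, then
$$|\mathbb E\,\phi(\xi)\phi(\xi')|\le\rho^n\|\phi\|_2^2.\tag{1}$$

**Mixup and its local variants.** Chidambaram et al. (2022) describe the minimizers of the *Mixup* loss. Gains over Vanilla are proved for multi-view data by Chidambaram et al. (2023), who also mix at the midpoint, and for rare features by Zou et al. (2023). Oh and Yun (2023) prove gains for separated Gaussian classes. Pairs have also been chosen by optimal transport (Greenewald et al., 2021) or by label similarity (Yao et al., 2022), and Bouniot et al. (2025) adapt the mixing law to the distance. We know of no published result in which a Euclidean locality graph changes the sample exponent of SGD.

**Learning index models.** With one hidden direction, online SGD needs about $d^{k-1}$ samples (Ben Arous et al., 2021). Abbe et al. (2023) study its behavior with several directions. For one direction, the rate $d^{k/2}$ is reached by explicit smoothing of the loss (Damian et al., 2023, after Anandkumar et al., 2017), by partial traces (Damian et al., 2024) and by averaged Langevin dynamics (Wei et al., 2026).

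Joshi et al. (2025) explain such gains through spherical harmonics, and show that optimal running time requires using the input norm. Our graphs also act through the norm. Points of small norm have large degree, an effect known as hubness (Radovanović et al., 2010). For several directions, tensor unfolding achieves $d^{k/2}$ samples at a higher computational cost (Damian et al., 2025), and Latourelle-Vigeant and Misiakiewicz (2026) extend the harmonic analysis.

**Approach of this paper.** We do not design a smoothing. We identify the one that *Local Mixup* already performs, and follow constant-step SGD through it for any fixed number of hidden directions. The idea that heat flow does not enhance extrema comes from scale-space theory (Koenderink, 1984). One growth estimate below is in the spirit of Levine's (1973) concavity method.

## 3 Mixup in High Dimension

### 3.1 Setting

**Definition 3.1 (Task).** Let $x\sim N(0,I_d)$ and $\xi=U^\top x$, where the unknown matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns. The conditional law of the label $y\in\mathbb R$ given $x$ depends only on $\xi$. The law of $(\xi,y)$ is fixed, and $y$ has moments of all orders. With $g(\xi)=\mathbb E[y\mid\xi]$, write
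$$\mathbb E\,g(\xi+m)=\sum_{n\ge0}P_n(m),\qquad m\in\mathbb R^r,$$
where $P_n$ is homogeneous of degree $n$. The *information exponent* $k$ is the least $n\ge1$ with $P_n\ne0$. We assume $3\le k<\infty$.

The polynomial $P_n$ encodes the $n$-th chaos component of $g$.

**Definition 3.2 (Admissible graph).** Fix a batch size $B\ge2$. An admissible graph assigns weights $W_{ij}=W_{ji}\ge0$, for $i\ne j$, as functions of the inputs $x_1,\dots,x_B$. They are equivariant under permutations of the batch and invariant under a common orthogonal transformation of the inputs. They have mean one and bounded moments.

The normalization of the mean only rescales the step size. The model is
$$f_w(x)=a\cos(\langle w,x\rangle+\pi/4),\qquad |w|=1,$$
where the sign $a=\pm1$ and the initial vector $w_0$ are drawn uniformly and independently.

Each step draws a fresh batch and an independent $\lambda\in[0,1]$, from a fixed law symmetric about $1/2$. Put $\tilde x_{ij}=\lambda x_i+(1-\lambda)x_j$, and define $\tilde y_{ij}$ likewise. The criterion is
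$$\frac1{B(B-1)}\sum_{i\ne j}W_{ij}\Big(A(f_w(\tilde x_{ij}))-\tilde y_{ij}f_w(\tilde x_{ij})\Big),$$
with $A$ smooth. The squared loss is $A(t)=t^2/2$, and the cross-entropy is $A(t)=\log(1+e^t)$. *Mixup* is the case $W\equiv1$. Vanilla is the case $W\equiv1$, $\lambda\in\{0,1\}$.

Let $G_t$ be minus the spherical gradient of the criterion. SGD and its overlap with the hidden subspace are
$$w_{t+1}=\frac{w_t+\eta_tG_t}{|w_t+\eta_tG_t|},\qquad m_t=U^\top w_t .$$

**Definition 3.3 (Success and failure).** Training *succeeds at exponent $e$* if, for some $c,C>0$ and all large $d$, there are a time-independent step size and $T\le d^e\log^Cd$ such that $\mathbb P(|m_T|\ge c)\ge c$.

Training *fails below exponent $e$* if $\max_{t\le d^{e-\epsilon}}|m_t|\to0$ in probability, for every $\epsilon>0$ and every rule that chooses $\eta_t\ge0$ from the past.

By rotation invariance, the mean of the term containing $A$ does not depend on $w$. By symmetry, SGD therefore ascends
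$$\Phi(m)=2\,\mathbb E\big[W_{12}\,\lambda\,g(\xi_1)f_w(\tilde x_{12})\big],\qquad m=U^\top w,\tag{2}$$
and its drift is $h(m):=\mathbb E\,U^\top G=(I-mm^\top)\nabla\Phi(m)$.

When studying one step, we choose coordinates in which $U$ spans the first $r$ axes and
$$w=(m,\sqrt{1-|m|^2},0,\dots,0).\tag{3}$$
Let $X$ be the $B\times d$ matrix of inputs, and let $\bar X$ consist of its first $r+k$ columns. Write $\mathbb E[W_{12}\mid\bar X]=\sum_j\bar W_j$, with $\bar W_j$ in chaos $2j$. Odd components vanish by invariance under $X\mapsto-X$.

**Lemma 3.1.** *We have $\bar W_0=1$ and $\|\sum_{j\ge J}\bar W_j\|_2\le C_J\tau^J$.*

*Proof.* Let $\phi=\sum_{j\ge J}\bar W_j$ and $\phi_O(X)=\phi(XO)$, for a uniform orthogonal matrix $O$. Invariance gives
$$\|\phi\|_2^2=\mathbb E[W_{12}\,\mathbb E_O\phi_O]\le C\|\mathbb E_O\phi_O\|_2 .$$
Let $O'$ be the upper left block of $O$ of size $r+k$. By (1),
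$$\|\mathbb E_O\phi_O\|_2^2=\mathbb E_O\langle\phi,\phi_O\rangle\le\mathbb E\|O'\|^{2J}\,\|\phi\|_2^2\le Cd^{-J}\|\phi\|_2^2.\qquad\square$$

For a small symmetric $B\times B$ matrix $M$, let $\Lambda_M(\bar X)$ be the likelihood ratio that makes the columns of $\bar X$ i.i.d. $N(0,I-M)$. Let $\Phi_M$ be (2) with $\Lambda_M$ in place of $W_{12}$. Thus $\Phi_0$ is the *Mixup* landscape.

**Lemma 3.2.** *The function $\Phi_M(m)$ is analytic in $(M,m)$, and*
$$\Phi_M(m)=\sum_{n\ge2j\ge0}a_n\,b_{n-2j}(M)\,\frac{M_{11}^j}{2^jj!}\,\Delta^jP_n(m).$$
*Here $a_n=a\cos(\pi/4+n\pi/2)\ne0$, the functions $b_l(M)$ are analytic, and*
$$b_l:=b_l(0)=2\,\mathbb E\big[\lambda^{l+1}e^{-(\lambda^2+(1-\lambda)^2)/2}\big]>0.$$

*Proof.* Let $\hat g(t,\cdot)$ be the convolution of $g$ with the $N(0,(1-t)I_r)$ density. It is analytic for small $t$, entire in its second argument, and solves $\partial_t\hat g=-\frac12\Delta\hat g$. Hence
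$$\hat g(t,\cdot)=\sum_{n,j}\frac{(-t/2)^j}{j!}\Delta^jP_n .$$

Condition on $\lambda$, and put $v=(\lambda,1-\lambda,0,\dots,0)$ and $\zeta=\langle w,\tilde x_{12}\rangle$. Under $\Lambda_M$, the variable $\zeta$ has variance $\sigma^2=v^\top(I-M)v$. Its covariance with $\xi_1$ is $\rho m$, where $\rho=((I-M)v)_1$. The Gaussian shift formula, continued analytically, gives
$$\mathbb E[\Lambda_M\,g(\xi_1)e^{\mathrm i\zeta}]=e^{-\sigma^2/2}\,\hat g(M_{11},\mathrm i\rho m).$$
Multiply by $2a\lambda e^{\mathrm i\pi/4}$, take real parts, and use $\mathrm i^{n-2j}=(-1)^j\mathrm i^n$. This gives the formula with $b_l(M)=2\mathbb E[\lambda\rho^le^{-\sigma^2/2}]$. $\square$

From now on we write $P=a_kb_kP_k$. Its sign is random through $a$.

### 3.2 Three lemmas on the dynamics

The first two lemmas hold for every admissible graph. Let $h_+(m)=\max\{0,\langle m,h(m)\rangle/|m|\}$ be the outward drift, with $h_+(0)=0$.

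**Lemma 3.3 (Confinement).** *There is $R_0>0$ such that, for every integer $p\ge1$, every $R\le R_0$, every step-size rule and all large $d$,*
$$\mathbb P\Big(\max_{t\le T}|m_t|\ge R\Big)\le C_p(1+T)\Big[(R\sqrt d)^{-2p}+\frac1{dR^2}\sup_{|m|\le R}\Big(\frac{|m|}R\Big)^{2p-2}h_+(m)^2\Big].$$

*Proof.* Write $G=\sum_ic_i\Pi x_i$, where $\Pi$ projects onto $w^\perp$. The $c_i$ have bounded moments, and
$$\sum_ic_i=\frac{-a}{B(B-1)}\sum_{i\ne j}W_{ij}\big(\tilde y_{ij}-A'(f_w(\tilde x_{ij}))\big)\sin(\langle w,\tilde x_{ij}\rangle+\pi/4).$$

We first bound the noise from below. Let $\Gamma(m)$ be this sum with unit weights. Conditioning on $\bar X$, $\lambda$ and the labels, Lemma 3.1 gives $\mathbb E|\sum c_i|\ge\mathbb E|\Gamma(m)|-C\tau$.

The quantity $\mathbb E|\Gamma(m)|$ is continuous in $m$ and does not depend on $d$. At $m=0$, given $\lambda$ and the $\langle w,x_i\rangle$, the sum $\Gamma$ is affine in independent nonconstant labels. With positive probability its coefficients have a nonzero sum. So $\mathbb E|\Gamma(0)|>0$.

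By the Paley–Zygmund inequality, $|\sum c_i|\ge c$ with probability at least $c$, for $|m|\le R_0$. The least singular value of $(\Pi x_i)_{i\le B}$ exceeds $\sqrt d/2$ with probability $1-o(1)$. Therefore $\mathbb P(|G|\ge c\sqrt d)\ge c$.

Now put $q=\sqrt d\,m$, $\tan\vartheta=\eta|G|$ and $b=\sqrt d\,U^\top G/|G|$, with $b=0$ if $G=0$. One step is exactly
$$q'=q\cos\vartheta+b\sin\vartheta .$$
The vector $b$ has bounded moments, because $G$ lies in a uniform $B$-dimensional subspace of $w^\perp$. With $\sigma=\min\{1,\eta^2d\}$, the noise bound gives $\mathbb E\sin^2\vartheta\ge c\sigma$. Taylor's formula gives
$$|q'|^{2p}\le|q|^{2p}\cos^2\vartheta+2p|q|^{2p-2}\langle q,b\rangle\tan\vartheta\cos^{2p}\vartheta+C\sin^2\vartheta\,\big(|q|^{2p-2}|b|^2+|b|^{2p}\big).$$

If $\eta^2d\le1$, use $\mathbb E[b\tan\vartheta]=\sqrt\sigma\,h(m)$ and $1-\cos^{2p}\vartheta\le p\tan^2\vartheta$. Otherwise, bound the middle term by $2p|q|^{2p-1}|b|$. In both cases,
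$$\mathbb E|q'|^{2p}-|q|^{2p}\le-c\sigma|q|^{2p}+C\sigma(1+|q|^{2p-1})+2p\sqrt\sigma\,|q|^{2p-1}h_+ .$$
By Young's inequality this is at most $C+C|q|^{2p-2}h_+^2$, whatever $\sigma$ is. Sum up to the first time that $|m_t|\ge R$, use $\mathbb E|q_0|^{2p}\le C$, and apply Markov's inequality. $\square$

For the upper bounds, fix $e>1$ and put
$$\varrho=\tau^{e-1},\qquad\delta=(\log d)^{-k^2-1},\qquad\eta=\frac{\varrho\,\delta^4}d,\qquad T=\lceil d^e\delta^{-5}\rceil.\tag{4}$$
Then $\eta T\ge1/(\delta\varrho)$ and $T\eta^2d=O(\delta^3)$. For $0\le u\le\eta T$, define
$$m(u)=m_{\lfloor u/\eta\rfloor},\qquad z(u)=m_0+\int_0^uh(m(u'))\,du',\qquad R(u)=\max\Big\{\tau,\max_{u'\le u}|z(u')|\Big\}.$$

**Lemma 3.4 (Small steps).** *Under (4), the following hold with probability $1-o(1)$.*

*(a) $|m(u)-z(u)|\le C\delta R(u)$ for all $u$.*

*(b) $\Phi(m_T)\ge\max_{t\le T}\Phi(m_t)-o(1)$.*

*(c) $\int_0^u\operatorname{div}h(m(u'))\,du'\le C\log d$, as long as the iterates stay in $\{|m|\le1/2\}$.*

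*Proof.* By (3), the chain $(m_t)$ has the law of the iterates of i.i.d. random maps, independent of $m_0$, of the form
$$\Theta(m)=\frac{m+\eta v(m)}{\sqrt{1+\eta^2|G(m)|^2}},\qquad v=U^\top G,\qquad\mathbb Ev=h.$$
Weights and labels do not depend on $m$, so these maps are smooth for $|m|<1$. There is $Y\ge1$ with bounded moments that bounds $v$ and $|G|^2/d$ on the unit ball, and bounds their derivatives on $\{|m|\le1/2\}$. With probability $1-o(1)$,
$$\max_{t<T}Y_t\le d^{1/10},\qquad\eta^2d\sum_{t<T}Y_t^2\le\delta.\tag{5}$$

(a) On (5), $|\Theta(m)-m-\eta v(m)|\le\eta^2dY(|m|+\tau)$. The martingale $\eta\sum(v_t-h)(m_t)$ has variance $O(\delta^3\tau^2)$. By Doob's inequality it stays below $\delta\tau$ with probability $1-o(1)$. Hence
$$|m_t-z(\eta t)|\le\delta\big(2\tau+\max_{s<t}|m_s|\big).$$
Between grid times, $z$ moves by $O(\eta)=O(\delta\tau)$. This gives (a).

(b) View the right side of (2) as a function $\Psi$ of $w\in\mathbb R^d$. Its gradient and Hessian have bounded operator norms. Thus
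$$\Psi(w_{t+1})\ge\Psi(w_t)+\eta\langle\nabla\Psi(w_t),G_t\rangle-C\eta^2|G_t|^2.$$
The middle term has nonnegative conditional mean. Its martingale part has total variance $O(\delta^3)$, and the last terms have total mean $O(\delta^3)$. This gives (b).

(c) Fix maps satisfying (5). On the convex set $\{|m|\le1/2\}$, each satisfies $\|D\Theta-I\|\le1/2$ and is therefore injective. Let $\Omega_t$ be the set of starting points for which $m_0,\dots,m_{t-1}$ stay in this set. Let $J_t$ be the Jacobian determinant of $m_0\mapsto m_t$.

This map sends $\Omega_t$ injectively into the unit ball, so $\int_{\Omega_t}J_t\le C$. The density of $m_0$ is at most $Cd^{r/2}$. Markov's inequality and a union bound show that, with probability $1-o(1)$, we have $J_t\le d^rT$ for all $t\le T$ with $m_0\in\Omega_t$.

Finally, $\log\det D\Theta=\eta\operatorname{div}v+O(\eta^2dY^2)$. The errors sum to $O(\delta)$ by (5), and the martingale $\eta\sum\operatorname{div}(v_t-h)(m_t)$ is uniformly $o(1)$ in probability. This gives (c). $\square$

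**Lemma 3.5 (Cones).** *Let $H$ be a homogeneous polynomial of degree $n\ge1$ that takes a positive value, and let $c_1=2^{-n-1}$. There is $\theta_0$, with $0<\theta_0<\max_{|z|=1}H$, for which the following holds.*

*Let $z$ be a Lipschitz path with $H(z(0))\ge\theta_1|z(0)|^n>0$, where $\theta_1\le\theta_0$. Let $R$ be the running maximum of $|z|$, and put $\underline\theta(R)=\min\{\theta_0,\theta_1(R/|z(0)|)^{c_1}\}$. As long as $|\dot z-\nabla H(z)|\le c_1\underline\theta(R)R^{n-1}$, we have $R=|z|$ and*
$$H(z)\ge\underline\theta(R)R^n,\qquad\dot R\ge\tfrac12\underline\theta(R)R^{n-1}.$$

*Proof.* Let $\theta=H(z/|z|)$, and let $V$ be the spherical gradient of $H$ at $z/|z|$. The Łojasiewicz gradient inequality states that, near a zero of an analytic function, $|V|\ge c|\theta|^\beta$ for some $\beta<1$. By compactness, we can choose $\theta_0$ so that $|V|\ge\theta$ whenever $0<\theta\le\theta_0$. For $r=1$ this condition is vacuous once $\theta_0$ is small.

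While $\theta\ge\underline\theta(R)/2$ and $R\le2|z|$, the perturbation is at most $\theta|z|^{n-1}/2$. By Euler's identity, the derivative of $|z|$ then lies between $\theta|z|^{n-1}/2$ and $2n\theta|z|^{n-1}$. In particular $R=|z|$. If also $\theta\le\theta_0$, then
$$\dot\theta\ge|z|^{n-2}\big(|V|^2-|V|\theta/2\big)\ge|z|^{n-2}\theta^2/2 .$$
So $d\log\theta/d\log R\ge1/(4n)\ge c_1$, which gives $\theta\ge\underline\theta(R)$. By continuity, the two provisional conditions never fail. $\square$

### 3.3 Vanilla and Mixup

**Theorem 3.6.** *For every task, Vanilla and Mixup fail below exponent $k-1$ and succeed at exponent $k-1$.*

*Proof.* Lemma 3.2 gives $h(m)=\nabla P(m)+O(|m|^k)$.

For failure, apply Lemma 3.3 with $T=d^{k-1-\epsilon}$, $R=d^{-1/2+\epsilon/(2k)}$ and $p$ large. The bound is $o(1)+CTR^{2k-4}/d=o(1)$.

For success, use (4) with $e=k-1$. With probability bounded below, $P$ takes a positive value, $\tau\le|m_0|\le2\tau$, and $P(m_0)\ge\theta_0|m_0|^k$. Lemma 3.4(a) gives
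$$\dot z=\nabla P(z)+O\big((\delta+R)R^{k-1}\big).$$
By Lemma 3.5, $z$ reaches a small constant radius $m_*$ in time $O(1/\varrho)$, with $P(z)\ge\theta_0m_*^k$. At that time,
$$\Phi(m_t)-\Phi(0)\ge\theta_0m_*^k-Cm_*^{k+1}-o(1)\ge c.$$
Lemma 3.4(b) and the bound $|\Phi(m)-\Phi(0)|\le C|m|$ then give $|m_T|\ge c$. $\square$

Mixing alone thus leaves the exponent of Ben Arous et al. (2021) unchanged.

## 4 Local Mixup

### 4.1 Locality graphs

We consider the three graphs of Baena et al. (2022), normalized to mean one.

- **Exponential:** $W_{ij}\propto\exp(-\alpha|x_i-x_j|)$, with $\alpha>0$ fixed.
- **Thresholded:** $W_{ij}\propto\mathbf 1\{|x_i-x_j|\le\sqrt{2d}+\gamma\}$, with $\gamma\in\mathbb R$ fixed.
- **$K$-nearest neighbors:** $W_{ij}\propto\mathbf 1\{j\in\mathcal N_i\}+\mathbf 1\{i\in\mathcal N_j\}$. Here $\mathcal N_i$ indexes the $K$ other points of the batch nearest to $x_i$, and $1\le K\le B-2$.

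The variable $|x_1-x_2|-\sqrt{2d}$ is uniformly sub-Gaussian and converges in law to $N(0,1)$. So all three graphs are admissible, and $\gamma$ selects a fixed quantile of the distances.

To leading order, a graph acts through the numbers
$$\mu_j=\mathbb E\Big[W_{12}\prod_{l=1}^j(1-x_{1,l}^2)\Big].$$

**Lemma 4.1.**

*(a) For the exponential graph, $\mu_j=(\alpha\tau/\sqrt2)^j+O(\tau^{j+1})$ for every $j$.*

*(b) For each thresholded or $K$-nearest-neighbor graph, there is $j\ge1$ with $\mu_j\le-c\tau^j$ for large $d$. For a threshold with $\gamma>0$, one can take $j=2$.*

*Proof.* (a) Put $D=(x_1-x_2)/\sqrt2$ and $\omega(t)=e^{-\alpha\sqrt{2t}}/\mathbb Ee^{-\alpha|x_1-x_2|}$. Averaging over $x_1+x_2$ gives
$$\mu_j=2^{-j}\,\mathbb E\Big[\omega(|D|^2)\prod_{l\le j}(1-D_l^2)\Big].$$
Let $t'=\sum_{l>j}D_l^2$. By Cauchy–Schwarz, the event $t'<d/2$ contributes an exponentially small amount. For $t\ge d/2$,
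$$\omega^{(i)}(t)=(-\alpha/\sqrt{2t})^i\,(1+O(\tau))\,\omega(t).$$

Expand $\omega(t'+\sum_{l\le j}D_l^2)$ to order $j$ around $t'$. Only the monomial containing every $D_l^2$ survives, and $\mathbb E[(1-D_l^2)D_l^2]=-2$. Therefore
$$\mu_j=(-1)^j\,\mathbb E[\omega^{(j)}(t');\,t'\ge d/2]+O(\tau^{j+1}).$$
The variable $\omega(t')$ has bounded moments and mean $1+O(\tau)$, and $\|t'/d-1\|_2=O(\tau)$. This proves (a).

(b) Let $u_l=(1-x_{1,l}^2)/\sqrt{2d}$ and $Z_d=\sum_lu_l$. In every $L^p$, the sum $\sum u_l^2$ tends to $1$ and the higher power sums tend to $0$. By Newton's identities, the sum of $u_{l_1}\cdots u_{l_j}$ over distinct indices is $\mathrm{He}_j(Z_d)+o(1)$ in $L^2$, as in Rubin and Vitale (1980). Exchangeability of the coordinates gives
$$(d/2)^{j/2}\mu_j\to\nu_j:=\mathbb E[\psi(Z)\mathrm{He}_j(Z)],\qquad Z\sim N(0,1).$$
Here $\psi(Z)$ is the conditional mean of the weight given $Z$, under the limit law of $(W_{12},Z_d)$.

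We compute $\psi$ by the multivariate central limit theorem. For the threshold, $|x_1-x_2|-\sqrt{2d}$ tends to $-Z/2+\sqrt3Z'/2$, with $Z'$ an independent standard Gaussian.

For nearest neighbors, $\mathbb P(2\in\mathcal N_1\mid x_1)=K/(B-1)$. The variables $(|x_i-x_2|^2-|x_2|^2-d)/\sqrt{2d}$, for $i\ne2$, tend to independent copies of $-Z+\sqrt2Z'$. The limiting probability that $1\in\mathcal N_2$ is therefore strictly increasing in $Z$.

In both cases $\psi$ is bounded and nonconstant. The entire function
$$t\mapsto\mathbb E\,\psi(Z+t)=\sum_j\nu_jt^j/j!$$
is then nonconstant and bounded on $\mathbb R$. So some $\nu_j$ is negative. For the threshold, direct integration shows that $\nu_j$ is a positive multiple of $\mathrm{He}_{j-1}(-\gamma)$. Hence $\nu_2<0$ when $\gamma>0$. $\square$

### 4.2 What any graph can achieve

**Lemma 4.2 (Landscape).** *For every admissible graph and $|m|\le1/2$,*
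$$\Phi(m)=\sum_{2j\le n,\ n-j\le k}\beta_{n,j}\,\Delta^jP_n(m)+\mathcal R(m),$$
*where $\beta_{n,j}=O(\tau^j)$ and $\|\nabla^p\mathcal R(m)\|\le C(|m|+\tau)^{k+1-p}$ for $p=0,1,2$. Moreover,*
$$\beta_{k,j}=a_k\,b_{k-2j}\,\frac{\mu_j}{2^jj!}+O(\tau^{j+1}).$$

*Proof.* Consider the injective transform $\phi\mapsto\big(V\mapsto\mathbb E\phi(\bar X+V)\big)$. It sends $\bar W_j$ to a homogeneous polynomial of degree $2j$ that is invariant under $V\mapsto VO$. By the first fundamental theorem for the orthogonal group, this is a homogeneous polynomial of degree $j$ in the entries of $VV^\top$.

The same transform sends $\Lambda_M$ to $\exp(-\operatorname{tr}(MVV^\top)/2)$. The derivatives of order $j$ of this function at $M=0$ span all such polynomials. Hence
$$\bar W_j=\mathcal D_j\Lambda_M\big|_{M=0}$$
for a constant-coefficient differential operator $\mathcal D_j$ in $M$, homogeneous of order $j$. The spaces involved have fixed finite dimension, so Lemma 3.1 lets us take its coefficients to be $O(\tau^j)$.

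For $j\le k$, the product $\prod_{l\le j}(1-x_{1,l}^2)$ lies in chaos $2j$ and has mean $M_{11}^j$ under $\Lambda_M$. So $\mathcal D_jM_{11}^j=\mu_j$.

In the coordinates (3), the factor multiplying $W_{12}$ in (2) is a function of $(\bar X,\lambda)$. It is bounded in $L^2$, together with its first two derivatives in $m$. Lemma 3.1 therefore gives, in $C^2$,
$$\Phi=\sum_{i\le k}\mathcal D_i\Phi_M\big|_{M=0}+O(\tau^{k+1}).$$
Insert Lemma 3.2, and truncate the $i$-th summand at degree $k-i$ in $m$. The operator $\mathcal D_i$ annihilates the terms with $j>i$, and gives $\mu_jb_{n-2j}$ on $M_{11}^jb_{n-2j}(M)$ when $j=i$. For $j<i$ it gives a coefficient $O(\tau^{j+1})$. $\square$

At initialization $|m|\asymp\tau$, so the term indexed by $(n,j)$ has size $\tau^{n-j}$. This leads to the following definition.

**Definition 4.1 (Local exponent).** Let
$$\kappa=\min\{n-j:\ \Delta^jP_n\text{ is not constant}\},\qquad e_*=\max\{\kappa-1,\ k/2\}.$$
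The task is *regular* if the minimum is attained with $n=k$.

We always have $\lfloor k/2\rfloor+1\le\kappa\le k$. Every task with $r=1$ is regular, with $e_*=k/2$. Section 5 gives more examples.

**Theorem 4.3.** *For every task, every admissible graph and every symmetric mixing law, Local Mixup fails below exponent $e_*$.*

*Proof.* For $R=d^{-1/2+\epsilon/(2k)}$, Lemma 4.2 gives $|h|\le CR^{\kappa-1}$ on the ball of radius $R$. For polynomial $T$ and large $p$, Lemma 3.3 bounds the exit probability by $o(1)+CTR^{2\kappa-4}/d$. This vanishes for $T\le d^{\kappa-1-\epsilon}$.

For $R=d^{-1/4}$, Lemma 4.2 gives $|h|\le CR^{k-1}$. The exit probability is then at most $o(1)+CTd^{-k/2}$. $\square$

### 4.3 The exponential graph is optimal

For the exponential graph and $\lambda=1/2$, we have $b_{k-2j}=4^jb_k$. By Lemmas 4.1 and 4.2, the part of $\Phi$ coming from $P_k$ is, to leading order,
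$$F=\sum_j\frac{s^j}{2^jj!}\Delta^jP=e^{s\Delta/2}P,\qquad s=2\sqrt2\,\alpha\tau.$$
This is the leading part of the *Mixup* landscape after heat flow for time $s$. Since $\Delta^jP$ has degree $k-2j$,
$$s\,\Delta F+\langle m,\nabla F\rangle=kF.\tag{6}$$
In particular, $F$ has no local maximum with a positive value. The proof below turns this observation into a bound on the escape time.

**Theorem 4.4.** *Consider the exponential graph with any fixed $\alpha>0$. Suppose that the task is regular and $\lambda=1/2$, or that $r=1$ and the mixing law is any symmetric law. Then Local Mixup succeeds at exponent $e_*$.*

*Proof.* We first treat $\lambda=1/2$. Use (4) with $e=e_*$, and work on the event of Lemma 3.4.

Let $j$ be the largest integer for which $H=\Delta^jP$ is not constant, and let $\ell=k-2j$ be the degree of $H$. Regularity means $\kappa=k-j$. Therefore
$$\varrho=\tau^{j+\ell-2}\ \text{ if }\ell\ge2,\qquad\varrho=\tau^{j-1/2}\ \text{ if }\ell=1.$$
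In both cases $\varrho\le\tau^{k/2-1}$.

The Laplacian $\Delta H$ is constant. With probability at least $1/2$, the sign $a$ makes it nonnegative, and we assume that it does. Then $F(0)\ge0$, and $H$ takes a positive value by the maximum principle.

*Reduction to $F$.* Put $N(R)=R^\ell(R^2+\tau)^j$. A nonconstant term of Lemma 4.2 with indices $(n,i)$ and $n>k$ has size
$$\tau^iR^{n-2i}=\tau^jR^\ell\,(\tau/R)^{n-k}\,(R^2/\tau)^{n-i-\kappa}$$
on the ball of radius $R$. For $\tau\le R\le\sqrt\tau$, this is at most $(\tau/R)N(R)$, because $n-i\ge\kappa$. For $R\ge\sqrt\tau$, it is at most $R^{k+1}\le RN(R)$.

The remainder $\mathcal R$, the errors in $\beta_{k,i}$ and the factor $I-mm^\top$ all contribute relative errors $O(R)$. Also $\|\nabla^pF\|\le CN(R)/R^p$ on this ball, for $p\ge1$. By Lemma 3.4(a), while $R=R(u)\le1/4$,
$$|\dot z-\nabla F(z)|+R\,|\operatorname{div}h(m(u))-\Delta F(z)|\le C\Big(\delta+\frac\tau R+R\Big)\frac{N(R)}R.\tag{7}$$

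*Stage 1: from radius $\tau$ to radius $\sqrt\tau$.* Fix a large constant $Q$ and a small constant $c_0$. With probability bounded below, $Q\tau\le|m_0|\le2Q\tau$ and $H(m_0)\ge\theta_0|m_0|^\ell$.

For $R\le c_0\sqrt\tau$, (7) gives
$$\dot z=\frac{s^j}{2^jj!}\Big[\nabla H(z)+O\big((Q^{-1}+c_0^2+o(1))R^{\ell-1}\big)\Big].$$
After a time change, Lemma 3.5 applies. It gives $H(z)\ge\theta_0R^\ell$ and $\dot R\ge c\tau^jR^{\ell-1}$. So $R$ reaches $c_0\sqrt\tau$ in time $O(\varrho^{-1}\log d)$.

At that time, if $c_0$ is small enough,
$$F(z)\ge F(0)+c\tau^jR^\ell-C\tau^{j-1}R^{\ell+2}\ge2E_0s^{k/2}$$
for a constant $E_0>0$.

Throughout this stage, $|\operatorname{div}h|\le C\tau^jR^{\ell-2}\le C\dot R/R$, whose integral is $O(\log d)$. By Lemma 3.4(c), there is therefore $L=C\log d$ such that the integral of $\operatorname{div}h$ from the end of Stage 1 stays below $L/2$ while $|m|\le1/2$.

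*Stage 2: crossing the saddles.* Restart the clock. Measure lengths in units of $\sqrt s$, values of $F$ in units of $s^{k/2}$, and time in units of $s^{1-k/2}$. Now $s=1$ in (6), and $F(z(0))\ge2E_0$. The integral of the divergence is unchanged by this rescaling.

Run until $|z|=L^{k/2}$ or $u=L^k/E_0$. On this interval, $|z|$ and $|\dot z|$ are $O(L^{k(k-1)/2})$, and the errors in (7) are $O(\delta L^{k(k-1)/2})$. All integrated errors below are thus $O(\delta L^{k^2})=o(1)$.

Define
$$E(u)=E_0+\int_0^u|\dot z|^2,\qquad J(u)=\int_0^uE,\qquad S(u)=\sqrt L+\int_0^u|\dot z|\ \ge|z(u)|.$$
Integrating $\frac d{du}F(z)=\langle\nabla F,\dot z\rangle$ gives $F(z(u))\ge E(u)$. Integrating (6) then gives
$$kJ(u)\le\int_0^u\big(\langle z,\nabla F\rangle+\Delta F\big)\le\tfrac12|z(u)|^2+L.\tag{8}$$
Since $J(u)\ge E_0u$, inequality (8) forces $z$ to reach radius $L^{k/2}$ before the time limit.

We also need $z$ to leave in a direction where $P$ is positive. From $\dot E=\dot S^2$ and $(\dot S-kE/S)^2\ge0$, we get
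$$\frac{\dot E}E\ge2k\,\frac{\dot S}S-k^2\,\frac{\dot J}{S^2}.$$
By (8), $kJ\le S^2/2+L$. An integration by parts yields
$$k\int_0^u\frac{\dot J}{S^2}=\frac{kJ}{S^2}+2\int_0^u\frac{kJ\,\dot S}{S^3}\le\frac52+\log\frac S{\sqrt L}.$$
Consequently $E\ge E_0e^{-5k/2}(S/\sqrt L)^k$, and so $F(z)\ge cL^{-k/2}|z|^k$.

At radius $L^{k/2}$ we have $|F-P|\le C|z|^{k-2}=CL^{-k}|z|^k$. The stage therefore ends with
$$P(z)\ge\theta_1|z|^k,\qquad\theta_1=cL^{-k/2}.$$
In the original units, it lasts $O(L^k/\varrho)$.

*Stage 3: reaching constant overlap.* Return to the original units. For $R\ge\sqrt s\,L^{k/2}$, (7) gives
$$|\dot z-\nabla P(z)|\le C(\delta+L^{-k}+R)\,R^{k-1}.$$
We apply Lemma 3.5 to $P$, with its own constant $\theta_0$. For $R\le d^{-1/8}$, the relative error is $o(\theta_1)$. For $R\ge d^{-1/8}$, we have $\underline\theta(R)=\theta_0$, so the hypothesis holds up to a small constant radius $m_*$.

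Thus $z$ reaches radius $m_*$, with $P(z)\ge\theta_0m_*^k$, in a further time $O(L^{k/2}/\varrho)$. The three stages last $O(L^k/\varrho)=o(\eta T)$ in total. We conclude with Lemma 3.4(b), exactly as in Theorem 3.6.

*The case $r=1$.* For a general mixing law, (7) holds with
$$F=\sum_i\frac{b_{k-2i}}{b_k}\,\frac{(\alpha\tau/\sqrt2)^i}{2^ii!}\,P^{(2i)}.$$
With probability $1/2$, $P$ is a positive multiple of $m^k$. All terms of $F$ then have positive coefficients. Since $\ell\in\{1,2\}$, we get $F'(z)\ge cN(z)/z\ge c\varrho z$ for $z>0$. Starting from $m_0\in[Q\tau,2Q\tau]$, (7) gives $\dot z\ge c\varrho z$ up to radius $m_*$. We conclude in the same way. $\square$

Constant overlap with constant probability can be amplified at constant cost.

**Corollary 4.4.1.** *Under the assumptions of Theorem 4.4, let $\epsilon>0$. A number of independent runs that does not depend on $d$ yields a unit vector $\hat u$ with $|U^\top\hat u|\ge1-\epsilon$, with probability at least $1-\epsilon$ for large $d$.*

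*Proof.* Let the outputs of $n$ runs be the columns of $V$, and let $\hat u$ be the top left singular vector of $V$. With probability $1-e^{-cn}$, we have $\|V\|^2\ge\|U^\top V\|_F^2/r\ge cn$. The components of the columns orthogonal to $U$ have independent uniform directions. They therefore form a matrix of norm at most $1+o(1)$ in probability. So the component of $\hat u$ orthogonal to $U$ has norm at most $C/\sqrt n$. $\square$

### 4.4 Hard graphs create traps

**Theorem 4.5.** *Fix a thresholded or $K$-nearest-neighbor graph as in Section 4.1. There is an even $k\ge4$ such that Local Mixup fails below every finite exponent, on every task with $r=1$ and information exponent $k$, and for every symmetric mixing law. For a threshold with $\gamma>0$, one can take $k=6$. Binary tasks of this kind exist.*

*Proof.* Take $j$ from Lemma 4.1(b), and put $k=2j+2$. Write $P(m)=p_0m^k$.

Suppose that $p_0>0$. For $|m|\le\sqrt\tau$, Lemma 4.2 gives
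$$m\Phi'(m)\le-c\tau^jm^2+C\tau^{j-1}m^4+C\tau^{j+1}|m|.$$
So $h_+=0$ for $C'\tau\le|m|\le c'\sqrt\tau$. Take $R=c'\sqrt\tau$.

Suppose that $p_0<0$. For $\sqrt\tau\le|m|\le1/2$, Lemma 4.2 gives
$$m\Phi'(m)\le-cm^k+C\tau m^{k-2}+C|m|^{k+1}.$$
So $h_+=0$ for $C'\sqrt\tau\le|m|\le c'$. Take $R=d^{-1/8}$.

In both cases, Lemma 3.3 bounds the probability of reaching radius $R$ by $C_p(1+T)d^{-(p-1)/4}$. Since $p$ is arbitrary, this vanishes for every polynomial $T$.

For a binary example, let $\chi$ be the Legendre polynomial of degree $k$, restricted to $[-1,1]$ and divided by the Gaussian density. Take $\mathbb P(y=1\mid\xi)=\frac12+c\chi(\xi)$, with $c$ small. $\square$

On these same tasks, Vanilla and *Mixup* succeed at exponent $k-1$, and the exponential graph succeeds at exponent $k/2$. A hard graph can therefore be superpolynomially worse than using no graph at all.

### 4.5 Comparison with other algorithms

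The exponent $\kappa$ also constrains algorithms unrelated to SGD. The next statement is an instance of the harmonic lower bounds of Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026). We prove it in our notation. A *statistical query* of tolerance $\varsigma$ returns $\mathbb E\phi(x,y)$ up to an error $\varsigma$, for a chosen function with $|\phi|\le1$.

**Proposition 4.6.** *Let $y\in\{0,1\}$ and let $U$ be uniformly random. Suppose that an algorithm makes $q$ statistical queries of tolerance $\varsigma$ and, against every valid oracle, finds a unit vector of constant overlap with constant probability. Then $q/\varsigma^2\ge cd^\kappa$.*

*Proof.* Put $g_U(x)=g(U^\top x)$. The mean of a query is a constant plus $\langle\phi',g_U\rangle$, with $\|\phi'\|_2\le2$. We claim that its variance over $U$ is $O(d^{-\kappa})$.

Let $g_U^>$ collect the chaos components of order at least $2\kappa$. For an independent copy $U'$, Cauchy–Schwarz and (1) give
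$$\mathbb E\langle\phi',g_U^>\rangle^2\le C\big(\mathbb E\langle g_U^>,g_{U'}^>\rangle^2\big)^{1/2}\le Cd^{-\kappa}.$$

For $n<2\kappa$, identify the $n$-th chaos isometrically with the homogeneous polynomials of degree $n$, under the inner product for which $\Delta$ is adjoint to multiplication by $|x|^2$. Decompose
$$P_n(U^\top x)=\sum_j|x|^{2j}H_j(x),$$
with $H_j$ harmonic. We have $\Delta^j(|x|^{2j}H_j)=\gamma_jH_j$ with $\gamma_j\asymp d^j$, and this is the harmonic component of $\Delta^jP_n(U^\top x)$. Hence
$$\big\||x|^{2j}H_j\big\|^2\le Cd^{-j}\|\Delta^jP_n\|^2.$$

The $j$-th summand lies in an irreducible representation of the orthogonal group, of dimension $\asymp d^{n-2j}$. By Schur orthogonality, its inner product with $\phi'$ has variance $O(d^{-(n-j)})$. This variance is zero when $\Delta^jP_n$ is constant. There are boundedly many summands, so the claim follows.

Let the oracle return the average over $U$ whenever that answer is valid. By Chebyshev's inequality, it can do so for all $q$ queries except with probability $Cq\varsigma^{-2}d^{-\kappa}$. These answers do not depend on $U$, so they lead to an overlap that tends to zero. $\square$

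The quantity $q/\varsigma^2$ is the customary proxy for running time. A step of *Local Mixup* costs $O(d)$ operations, so Theorem 4.4 uses $d^{e_*+1}$ operations up to logarithms. This equals $d^\kappa$ unless $\kappa=(k+1)/2$, in which case it is $d^{\kappa+1/2}$.

## 5 Examples and Discussion

**Generic tasks.** Suppose that $\Delta^{\lceil k/2\rceil-1}P_k\ne0$. This holds for all $P_k$ outside a proper linear subspace, and always when $r=1$. Then $\kappa=\lfloor k/2\rfloor+1$, the task is regular, and $e_*=k/2$. For $k=6$, the exponential graph lowers the sample size from $d^5$ to $d^3$.

**Parities.** If $g=\prod_{i\le k}\operatorname{sign}(\xi_i)$, every $\Delta^jP_n$ is odd in each variable. It is therefore zero or of degree at least $k$, and $\kappa=k$. No admissible graph improves on the exponent of Vanilla.

**Intermediate tasks.** Take $P_k=|m|^{2j}\operatorname{Re}(m_1+\mathrm im_2)^{k-2j}$ with $2j<k$, and $P_n=0$ for the other $1\le n\le2k$. This task is regular, with $\kappa=k-j$. Finitely many small Hermite coefficients can always be realized by a function with values in $[0,1]$. So every integer exponent between $k/2$ and $k-1$ occurs for a binary task.

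**Choice of the hyper-parameter.** Baena et al. suggested tuning the graph from the histogram of distances. In our model that histogram has mean about $\sqrt{2d}$ and standard deviation about $1$. Theorem 4.4 shows that taking $\alpha$ of the order of the inverse standard deviation is enough, with no knowledge of the task.

**Limitations.**

- We drop self-pairs, which the original criterion includes. For fixed $\alpha$, they would outweigh the other pairs by a factor of about $e^{\alpha\sqrt{2d}}$.
- For $r\ge2$, identity (6) relies on midpoint mixing and on the sinusoidal activation.
- For tasks that are not regular, we prove only the lower bound of Theorem 4.3.
- The results concern finding one relevant direction by one-pass SGD. They agree qualitatively with the image experiments of Baena et al., but do not establish that the same mechanism operates there.

## 6 Conclusion

For a sinusoidal neuron trained on Gaussian multi-index data, the locality graph can change the sample exponent of SGD, although it barely affects which labels are mixed. On regular tasks, exponential weights with midpoint mixing achieve the best exponent available to any admissible graph, because they act on the landscape as a heat flow. Thresholded and nearest-neighbor graphs can instead make a polynomially learnable task superpolynomially hard for this training scheme.

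Three questions remain open: the exact exponent of irregular tasks, the recovery of the whole hidden subspace by a jointly trained network, and the effect of graphs built from learned features.
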